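# Unbiased Vote Aggregation with Local Differential Privacy: Optimal Amplification and the Asymptotically Soundest Positional Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Local differential privacy forces a vote counter to give each report more weight than a vote, and a forger inherits that weight. We call the number of honest votes needed to reproduce a private view its *amplification*. For unbiased mechanisms whose views are averaged, we determine the least possible amplification for every positional rule, number of candidates $d$ and privacy budget $\epsilon$. It is attained by a mechanism whose report is itself a ranking.

For fixed $\epsilon$ and $d\to\infty$, we then optimize the rule. The minimum amplification is $(1+o(1))\,2\sqrt{\lambda d}/(1-2\lambda)$, where $\lambda\in(0,\frac12)$ solves $(1-2\lambda)e^\lambda=1-e^{-\epsilon}$. Approving about $\sqrt{\lambda d}$ candidates attains it, and every asymptotically optimal rule is close to this rule or its mirror image. Borda has the same order with a strictly larger constant, while the additive mechanism of Wang et al. has amplification $\Omega(d)$ under every rule. In the same limit, the Borda mean squared error of our mechanism is within a factor $\pi/3$ of the best unbiased error, and matches it for all sufficiently large $\epsilon$.

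## 1 Introduction

A positional voting rule gives each candidate a score according to its rank in each vote. Under local differential privacy (LDP), each voter replaces her scored vote by a random *private view*, and the counter averages the views. Wang et al. [1] proposed the additive mechanism for this task. For Borda with $n$ voters and $\epsilon=O(1)$, it has mean squared error $O(d^4/(n\epsilon^2))$, and one view moves the average by $O(d^2/(n\epsilon))$ in $\ell_1$ norm.

### 1.1 Privacy Induced Amplification

Two attacks are described in [1]. A *data amplification* attacker passes a fraudulent vote through the mechanism. A *view disguise* attacker chooses the private view directly.

Consider Borda with five candidates and $\epsilon=1$. One view of the additive mechanism puts a candidate $21.6$ points ahead of all the others. An honest vote puts its favorite $2.5$ points ahead of the average rival. The view is therefore worth about $8.7$ votes, and this figure grows linearly with $d$.

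Measuring a view in votes covers every direction in which scores can be pushed. It is also independent of the scale of the scores, so rules can be compared. We ask how small the figure can be made by changing the mechanism, and then by changing the rule.

### 1.2 Our Contributions

Mechanisms are unbiased unless stated otherwise. Asymptotic statements are for fixed $\epsilon$ and $d\to\infty$.

I. We give an exact formula for the least amplification under any rule. One *ballot mechanism* attains it against both attacks (Theorem 6).

II. For Borda, we lower the amplification from $\Omega(d)$ to $\Theta(\sqrt d)$ with the optimal constant (Theorem 3).

III. We determine the optimal Borda error within a factor $\pi/3<1.05$, and to leading order when $\epsilon$ exceeds an absolute constant. If $n/d^3\to\infty$, the lower bounds also cover biased and sequentially interactive protocols (Theorem 4).

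IV. Our main result finds the asymptotically least amplification over all positional rules, and shows that the optimal rule is essentially unique (Theorem 7).

## 2 Related Work

### 2.1 Security in Voting Systems

Cheu, Smith and Ullman [3] bound the manipulability of LDP protocols on $\ell_p$ balls up to constant or logarithmic factors. Cao, Jia and Gong [4] attack particular frequency oracles. Hillebrand et al. [5] study the margins needed to announce a winner privately. Berker et al. [6] measure a non-private lie in units of truthful votes. We know of no earlier optimization of private amplification over voting rules.

### 2.2 Local Private Data Aggregation

The order of the Borda error in [1] is known to be optimal [2]. The cube mechanism of Duchi, Jordan and Wainwright [7] already gives Borda amplification of order $\sqrt d$. PrivUnit [8] is exactly optimal on the sphere [9], and on Borda votes it has the same leading error as our mechanism. What is new in Theorem 4 is the lower bound, since rankings form only a small subset of the sphere.

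Two-level mechanisms and symmetry reductions are established tools [10, 11]. For the optimal rule, our mechanism becomes PrivSet [12]. We also use the van Trees approach to LDP lower bounds [13, 14] and Hájek's coupling for rank statistics [15].

Li and Prokhorov [16] state a sharp bound on the mean absolute value of i.i.d. sums with given variance. Lemma 9 is its Poisson limit, and we do not count that inequality as a contribution. We include an independent proof, with the equality case that we need.

## 3 Preliminaries

### 3.1 Positional Voting

A rule is a non-constant, non-increasing score vector $w\in\mathbb R^d$. A vote is a permutation $\sigma$, and its scored vote is the rearrangement $\sigma w$.

Only score differences matter, so we subtract the coordinate mean from $w$ and from every private view. This preserves privacy and unbiasedness and does not increase squared error. These vectors then lie in $H=\{x:\sum_jx_j=0\}$. For Borda, $w_j=\frac{d+1}2-j$ and $\|w\|^2=d(d^2-1)/12$, where $\|\cdot\|$ is the Euclidean norm.

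Unless it is fixed by the context, $\sigma$ is uniform. For $x,y,z\in H$ and any exchangeable random vector $\Delta\in\mathbb R^d$,

$$\mathbb E[\langle z,\sigma x\rangle\,\sigma y]=\frac{\langle x,y\rangle}{d-1}z,\qquad \mathbb E\langle z,\Delta\rangle^2\le\frac{\|z\|^2\,\mathbb E\|\Delta\|^2}{d-1}.\tag{1}$$

### 3.2 Aggregation Model

A mechanism is $\epsilon$-LDP if changing the vote changes the probability of any output event by a factor of at most $e^\epsilon$. It is *unbiased* if its view satisfies $\mathbb E[\tilde v\mid\sigma]=\sigma w$. As in [1], the counter estimates the average scored vote $\theta$ by the average view $\tilde\theta$. It rejects views outside the mechanism's output domain $\mathcal D$.

### 3.3 Performance Metrics

**Usefulness.** We write $\mathrm{err}_{\rm MSE}$ for the maximum of $\mathbb E\|\tilde\theta-\theta\|^2$ over vote profiles.

**Soundness.** Let $P_w$ be the convex hull of the scored votes, and let $\|x\|_w=\min\{a\ge0:x\in aP_w\}$. This is the least total weight of honest votes that add up to $x$. Define

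$$\mathrm{amp}_{\max}=\sup_{\tilde v\in\mathcal D}\|\tilde v\|_w,\qquad \mathrm{amp}_{\exp}=\mathbb E\|\tilde v\|_w.$$

These measure view disguise and data amplification respectively. Any $m$ accepted forgeries act like weighted honest votes of total weight at most $m\cdot\mathrm{amp}_{\max}$.

### 3.4 Expectiles

For a centered random variable $S$, put

$$\mathcal E(S)=\max_{1\le\phi\le e^\epsilon}\frac{\mathbb E[\phi S]}{\mathbb E\phi},$$

where $\phi$ ranges over random variables. This is an expectile of $S$ [17]. Maximizing $\mathbb E[\phi(S-t)]$ pointwise shows that $\mathcal E(S)$ is the unique root of

$$t=(e^\epsilon-1)\,\mathbb E(S-t)_+.\tag{2}$$

An optimal $\phi$ equals $e^\epsilon$ on $\{S>t\}$ and $1$ elsewhere. With $\beta=1-e^{-\epsilon}$, the definition and (2) give three properties.

* **(E1)** $\mathcal E$ is sublinear, $\mathcal E(S)\ge\frac\beta2\mathbb E|S|$, and $|\mathcal E(S)-\mathcal E(S')|\le e^\epsilon\mathbb E|S-S'|$.
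* **(E2)** $\mathcal E$ is monotone in the convex order. In particular, conditional expectation cannot increase it.
* **(E3)** $\mathcal E$ is continuous along weakly convergent sequences with bounded variances.

Let $G$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Let $\Pi_s$ be Poisson with mean $s$. Let $\lambda\in(0,\frac12)$ be the root of $(1-2\lambda)e^\lambda=\beta$, and set

$$g=\mathcal E(G),\qquad \gamma=\frac{1-2\lambda}{2\sqrt\lambda}.$$

Substitution in (2) shows that $\gamma=\mathcal E\big((\Pi_\lambda-\lambda)/\sqrt\lambda\big)$.

For $x,y\in H$, let $N(x,y)=\mathcal E(\langle x,\sigma y\rangle)$. This function is symmetric, and it is sublinear and permutation invariant in each argument. By (1) and (E1), it is positive when $x,y\ne0$.

**Lemma 1.** *If $Y$ is the output of an $\epsilon$-LDP mechanism on a uniform vote, then almost surely $\langle z,\mathbb E[\sigma u\mid Y]\rangle\le N(z,u)$ for all $z,u\in H$.*

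*Proof.* By Bayes' rule, the posterior probabilities of any two votes have ratio at most $e^\epsilon$. So the posterior is proportional to an admissible $\phi$. ∎

## 4 Ballot Mechanism

### 4.1 Design

Define the scale

$$A(w)=\max_{u\in H\setminus\{0\}}\frac{\langle u,w\rangle}{N(u,w)}.\tag{3}$$

Call a distribution $\mu$ on permutations *admissible* if $\max\mu\le e^\epsilon\min\mu$.

**Definition (ballot mechanism).** Fix an admissible $\mu$ with $\mathbb E_{\rho\sim\mu}[\rho w]=w/A(w)$. A voter holding $\sigma$ draws $\rho\sim\mu$ and reports the ranking $\sigma\rho$. Her private view is $\tilde v=A(w)\,\sigma\rho w$.

**Lemma 2.** *Such a $\mu$ exists, and the mechanism is unbiased and $\epsilon$-LDP.*

*Proof.* The vectors $\mathbb E_\mu[\rho w]$ with $\mu$ admissible form a compact convex set with support function $N(\cdot,w)$. By (3), this set contains $w/A(w)$. Then $\mathbb E[\tilde v\mid\sigma]=\sigma w$. A ranking $\sigma'$ is reported with probability $\mu(\sigma^{-1}\sigma')$, which gives privacy. ∎

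**Theorem 3.**

(a) *For $k$-approval, let $I$ be the size of the intersection of a uniform $k$-set with a fixed $k$-set. Then*
$$A(w)=\frac{k(d-k)/d}{\mathcal E(I-k^2/d)}.$$
*For plurality this is $1+d/(e^\epsilon-1)$. For fixed $\epsilon$ and $k\sim\sqrt{\lambda d}$ it is $(1+o(1))\sqrt d/\gamma$.*

(b) *For Borda and fixed $\epsilon$, $A(w)=(1+o(1))\sqrt d/g$.*

*Proof.* (a) Take $\mu$ proportional to the optimal $\phi$ for $\langle w,\rho w\rangle=I-k^2/d$. The vector $\mathbb E_\mu[\rho w]$ is fixed by every permutation that fixes $w$, so it equals $wN(w,w)/\|w\|^2$. Hence $u=w$ is optimal in (3). If $k\sim\sqrt{\lambda d}$, then $I$ converges to $\Pi_\lambda$ with bounded variance, and (E3) applies.

(b) Rescale so that $\|w\|=1$. Let $U$ have independent coordinates, uniform on $[-\sqrt3,\sqrt3]$, and let $\sigma$ be their ranking. The $j$-th largest coordinate is within $O(d^{-1/2})$ of $\sqrt d\,w_j$ in $L^2$. Thus the exchangeable vector $U-\sqrt d\,\sigma w$ has bounded mean squared norm. By (1) and (E1), uniformly over unit $z\in H$,

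$$\sqrt d\,N(z,w)=\mathcal E(\langle z,U\rangle)+o(1).\tag{4}$$

For $z=w$, the central limit theorem now gives $A(w)\ge(1-o(1))\sqrt d/g$.

Conversely, take a unit $u\in H$. Obtain $u'$ by zeroing the coordinates larger than $d^{-1/4}$ in absolute value. Since $\|u-u'\|_1\le d^{1/4}$ and $\|w\|_\infty\le\sqrt{3/d}$, we have $\langle u,w\rangle\le\|u'\|+o(1)$. By (E2), Lindeberg's theorem and (E3), uniformly in $u$,

$$\mathcal E(\langle u,U\rangle)\ge\mathcal E(\langle u',U\rangle)=g\|u'\|+o(1).$$

The left side is bounded away from zero by (E1), because $\langle u,U\rangle$ has variance $1$ and fourth moment at most $3$. So the errors can be made multiplicative, and (4) gives $\langle u,w\rangle\le(1+o(1))\sqrt d\,N(u,w)/g$. ∎

For $k\sim\sqrt{\lambda d}$ and large $d$, the mechanism in (a) is PrivSet. It reports a $k$-set, with weight $e^\epsilon$ if the set contains an approved candidate and weight $1$ otherwise.

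### 4.2 Usefulness Analyses

**Theorem 4.** *Consider Borda with $\epsilon$ fixed and $d\to\infty$, and put $V=d^4/(12g^2n)$.*

(a) *The ballot mechanism has $\mathrm{err}_{\rm MSE}=(1+o(1))V$.*

(b) *Every unbiased $\epsilon$-LDP mechanism has $\mathrm{err}_{\rm MSE}\ge(3/\pi-o(1))V$.*

(c) *There is an absolute constant $\epsilon_1$ such that, for $\epsilon\ge\epsilon_1$, the factor $3/\pi$ can be replaced by $1$.*

*If $n/d^3\to\infty$, then (b) and (c) hold for arbitrary estimators based on one $\epsilon$-LDP message per voter, even when each voter's mechanism depends on earlier messages.*

Part (c) uses the following lemma (see Appendix A.1 for the proof).

**Lemma 5.** *There is an absolute constant $t_1$ such that $\mathbb E(\langle z,U\rangle-t)_+\le\mathbb E(G-t)_+$ for all $t\ge t_1$ and all unit vectors $z$, in every dimension.*

*Proof of Theorem 4.* Every view of the ballot mechanism has norm $A(w)\|w\|$. Its error is therefore $(A(w)^2-1)\|w\|^2/n$, which gives (a).

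Fix $u\in H$ with $\|u\|\le\sqrt d$, and suppose $N(z,u)\le L$ for all unit $z\in H$. By Lemma 1, $m(Y)=\mathbb E[\sigma u\mid Y]$ has norm at most $L$. For an unbiased mechanism,

$$\langle u,w\rangle=\mathbb E\langle\sigma u,\tilde v\rangle\le L\,\mathbb E\|\tilde v\|.\tag{5}$$

Hence $n\cdot\mathrm{err}_{\rm MSE}\ge\langle u,w\rangle^2/L^2-\|w\|^2$.

For (b), let $u_j$ be the expected $j$-th largest coordinate of a standard Gaussian vector $(G_1,\dots,G_d)$. Then $\sigma u$ is the conditional mean of that vector given its ranking, so (E2) allows $L=g$. Also

$$\langle u,w\rangle=\frac12\sum_{i<j}\mathbb E|G_i-G_j|=\frac{d(d-1)}{2\sqrt\pi}.$$

For (c), take $u=\sqrt d\,w/\|w\|$, so that $\langle u,w\rangle^2\sim d^4/12$. For large $\epsilon$ we have $g\ge t_1$. Then Lemma 5, (2) and (4) allow $L=g+o(1)$.

For arbitrary estimators, draw the votes independently with density $1+\langle\vartheta,\sigma u\rangle$ relative to the uniform law. Here $\vartheta$ ranges over a centered cube in $H$ of half-side $h=1/(2d)$. By (1), the mean scored vote is $\vartheta\langle u,w\rangle/(d-1)$.

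Given the earlier messages, the next one has density $1+\langle\vartheta,m(Y)\rangle$ relative to its law at $\vartheta=0$. Its Fisher information thus has trace at most $(1+o(1))L^2$. The van Trees inequality [14] bounds the minimax squared error on a $D$-dimensional cube of half-side $h$ below by $D^2/(\sup\operatorname{tr}\mathcal I+D\pi^2/h^2)$, where $\mathcal I$ is the total Fisher information. So the error in estimating the mean scored vote is at least

$$\frac{\langle u,w\rangle^2}{(1+o(1))nL^2+4\pi^2d^3}.$$

This mean differs from $\theta$ by at most $\|w\|^2/n=o(V)$ in mean square, which finishes the proof. ∎

### 4.3 Soundness Analyses

**Theorem 6.** *For every rule, every $d\ge2$ and every $\epsilon>0$, each unbiased $\epsilon$-LDP mechanism satisfies*
$$\mathrm{amp}_{\max}\ge\mathrm{amp}_{\exp}\ge A(w).$$
*The ballot mechanism attains equality in both.*

*Proof.* Convexity and permutation invariance give $N(x,u)\le\|x\|_wN(w,u)$. By unbiasedness and Lemma 1,

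$$\langle u,w\rangle=\mathbb E\langle\sigma u,\tilde v\rangle\le\mathbb E\,N(\tilde v,u)\le\mathrm{amp}_{\exp}\cdot N(w,u)$$

for every $u\in H$. The views of the ballot mechanism lie in $A(w)P_w$. ∎

For comparison, consider the additive mechanism with subset size $k$. Let $W_+>0$ and $W_-<0$ be the totals of the top $k$ and bottom $k$ scores. By its definition in [1], a centered view gives the reported subset the total

$$(d-1)\frac{W_+-e^\epsilon W_-}{e^\epsilon-1}.$$

An honest vote gives that subset at most $W_+$. So the amplification exceeds $(d-1)/(e^\epsilon-1)$ for every rule and every $k$. For Borda it is at least $(d-1)\coth(\epsilon/2)$.

## 5 The Soundest Rule

**Theorem 7.** *Fix $\epsilon>0$ and let $k=\lceil\sqrt{\lambda d}\,\rceil$. As $d\to\infty$,*

$$\inf_wA(w)=(1+o(1))\frac{\sqrt d}{\gamma}=(1+o(1))\frac{2\sqrt{\lambda d}}{1-2\lambda},$$

*and $k$-approval attains this value. If a sequence of rules attains it, then their centered unit score vectors are at Euclidean distance $o(1)$ from that of $k$-approval or that of $(d-k)$-approval.*

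We test (3) with $u=w$, so we must understand all limits of $\langle w,\sigma w\rangle$. A centered infinitely divisible (ID) variable of finite variance is described by a finite *Kolmogorov measure* $K$:

$$\log\mathbb Ee^{itZ}=\int\frac{e^{ity}-1-ity}{y^2}\,K(dy).$$

Its variance is $K(\mathbb R)$, and its Gaussian part has variance $K(\{0\})$. Our limits need not be ID, because a few very large scores can interact with many small ones.

**Lemma 8** (proof in Appendix A.2). *Let $w\in H$ be unit vectors with $d\to\infty$. Along a subsequence, $\sqrt d\langle w,\sigma w\rangle$ converges in law to a sum $Z+Y+Y'$ of independent centered variables. For some $p,f,m\ge0$ with $p+f+m=1$:*

* *$Y$ and $Y'$ have the same law, with variance at most $pf$.*
* *$Z$ is ID, with $K(\mathbb R)\le(f+m)^2$ and $K(\{0\})\ge f^2+2fm$.*
* *If $p=0$, then $K$ is the vague limit of $\sum_{i,j}w_i^2w_j^2\,\delta_{\sqrt d\,w_iw_j}$.*

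**Lemma 9** (proof in Appendix A.3). *A centered ID variable of finite variance satisfies $\mathbb E|S|\le\sqrt{(2/e)\operatorname{Var}S}$. Equality holds only if $S$ is distributed as a multiple of $\Pi_{1/2}-\frac12$.*

**Lemma 10.** *In Lemma 8, $\mathcal E(Z+Y+Y')\le\gamma$. Equality requires $p=f=0$ and $K=\delta_{1/\sqrt\lambda}$.*

*Proof.* For a centered $S$, let $B=\{S\le\mathcal E(S)\}$ and $q=\mathbb P(B)$. The optimal $\phi$ gives

$$\mathcal E(S)=\frac{-\beta\,\mathbb E[S;B]}{1-\beta q}.$$

Define $J(q)=q\sqrt{\log(1/q)}$ for $q\ge e^{-1/2}$, and $J(q)=1/\sqrt{2e}$ otherwise. The function $\beta J(q)/(1-\beta q)$ increases for $q\le e^{-1/2}$. At $q=e^{-s}$ with $s\le\frac12$, it equals $\beta\sqrt s/(e^s-\beta)$, whose derivative in $s$ has the sign of $(1-2s)e^s-\beta$. Its maximum is therefore $\gamma$, attained only at $q=e^{-\lambda}$. So $\mathcal E(S)\le\gamma$ whenever

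$$-\mathbb E[S;B]\le J(q).\tag{6}$$

**Part 1: ID variables of variance at most 1.** If $q\le e^{-1/2}$, then (6) follows from Lemma 9, since $-\mathbb E[S;B]\le\frac12\mathbb E|S|$.

Otherwise write $q=e^{-s}$, $r=\frac12-s$ and $b=-\mathbb E[S\mid B]$. Let $S'=bS+\Pi_r-r$ with $\Pi_r$ independent. The event $B'=B\cap\{\Pi_r=0\}$ has probability $e^{-1/2}$, and Lemma 9 gives

$$e^{-1/2}(b^2+r)=-\mathbb E[S';B']\le\sqrt{(b^2+r)/(2e)}.$$

Hence $b^2\le s$, which is (6).

If $\mathcal E(S)=\gamma$, then $s=b^2=\lambda$, and $S'$ has variance $\frac12$ and is extremal in Lemma 9. Its Kolmogorov measure charges the point $1$, so it equals $\frac12\delta_1$. Thus $S$ has Kolmogorov measure $\delta_{1/\sqrt\lambda}$.

**Part 2: the case $p+4f\le2$.** Let $Y_1,Y_2$ be $Y,Y'$ in random order, and let $Y_3,Y_4,\dots$ be further independent copies. Put $Q=\sqrt2\sum_{i\le\Pi_2}Y_i$ with $\Pi_2$ independent. Then

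$$\mathbb E[Q\mid Y,Y']=\sqrt2\,(1-2e^{-2})(Y+Y').$$

The coefficient exceeds $1$, so $Q$ dominates $Y+Y'$ in the convex order. The variable $Z+Q$ is ID with variance at most $(1-p)^2+4pf\le1$. Part 1 and (E2) give the bound.

Equality leaves no Gaussian part, so $f=0$ and $Q=0$. It also requires variance $1$, so $p=0$ and $K=\delta_{1/\sqrt\lambda}$.

**Part 3: the case $p+4f>2$.** Write $S=Z+Y+Y'=\tau G+R$, where $\tau^2=f^2+2fm$, and $R$ is independent of $G$ with variance at most $2pf+m^2$.

Comparing a square with its circumscribed disc gives $(2\Phi(x)-1)^2\le1-e^{-x^2}$. Equivalently, $\varphi^2\le\frac2\pi\Phi(1-\Phi)$. With $h=\mathbb P(B\mid R)$, Cauchy–Schwarz yields

$$-\mathbb E[S;B]\le\tau\sqrt{\tfrac2\pi\mathbb E[h(1-h)]}+\sqrt{\operatorname{Var}R\,\operatorname{Var}h}\le\sqrt{Cq(1-q)},$$

where $C=\frac2\pi(f^2+2fm)+2pf+m^2$.

For fixed $f$, $C$ is convex in $m$. It therefore suffices to bound $C$ on the edges of the triangle $p+4f\ge2$:

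* On $m=0$, we have $C=2f-(2-\frac2\pi)f^2\le(2-\frac2\pi)^{-1}<0.734$.
* On $p=0$, we have $m\le\frac12$ and $C=\frac2\pi+(1-\frac2\pi)m^2<0.728$.
* On $p=2-4f$, the function $C=\frac2\pi(7f^2-2f)+(1-f)^2$ is convex, and the endpoints lie on the other edges.

So $C<2/e$. Finally, $\frac2eq(1-q)\le J(q)^2$. This is immediate for $q\le e^{-1/2}$. Otherwise it reads $\frac2e(e^s-1)\le s$, which holds on $[0,\frac12]$ by convexity. Thus $\mathcal E(S)<\gamma$. ∎

*Proof of Theorem 7.* Theorem 3(a) gives the upper bound. For unit $w$, put $S_d=\sqrt d\langle w,\sigma w\rangle$. By (3), $A(w)\ge\sqrt d/\mathcal E(S_d)$. Lemmas 8 and 10 and (E3) give $\limsup\mathcal E(S_d)\le\gamma$ for every sequence of rules. This is the lower bound.

Suppose a sequence of rules attains the bound. Then $\mathcal E(S_d)\to\gamma$, so every subsequential limit in Lemma 8 is an equality case of Lemma 10.

Let $X,X',X''$ be independent, each equal to $(\lambda d)^{1/4}w_i$ with probability $w_i^2$. The equality case says that $XX'\to1$ in probability. Hence $X^2=(XX')(XX'')/(X'X'')\to1$, and $X$ and $X'$ have the same sign with probability tending to $1$.

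So, up to one overall sign, all but $o(1)$ of $\|w\|^2$ lies on coordinates equal to $(1+o(1))(\lambda d)^{-1/4}$. There must be $(1+o(1))\sqrt{\lambda d}$ of them. Since $w$ is sorted, the last claim follows. ∎

## 6 Discussion

### 6.1 Usefulness and Soundness vs. Indistinguishability

The table lists the leading constants as $d\to\infty$.

| Quantity | $\epsilon\to0$ | $\epsilon=1$ | $\epsilon=3$ |
|---|---|---|---|
| Amplification$/\sqrt d$, best rule | $\sqrt{2e}/\epsilon$ | 2.06 | 0.48 |
| Amplification$/\sqrt d$, Borda | $\sqrt{2\pi}/\epsilon$ | 2.52 | 0.86 |
| Borda error $\times\,n/d^4$, additive mechanism | $1/\epsilon^2$ | 1.171 | 0.305 |
| Borda error $\times\,n/d^4$, ballot mechanism | $\pi/(6\epsilon^2)$ | 0.528 | 0.062 |
| Borda error $\times\,n/d^4$, lower bound | $1/(2\epsilon^2)$ | 0.504 | 0.059 |

The additive constant is $\frac14\coth^2(\epsilon/2)$, from the error formula in [1]. In the high privacy limit, it can be reduced by a factor $6/\pi\approx1.91$, and by no factor above $2$. Lemma 10 gives $g<\gamma$, so Borda is not asymptotically the soundest rule at any budget.

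### 6.2 Amplification vs. Magnitude

The expected magnitude risk of [1] is $\mathrm{risk}_{\rm EM}=\mathbb E\|y\|_1/n$, where $y$ is the uncentered view. For Borda, it is of order $d^{5/2}/n$ under the ballot mechanism and $d^2/n$ under the additive mechanism.

This loss is unavoidable. We have $\|\tilde v\|^2=\langle y,\tilde v\rangle\le\|y\|_1\,\mathrm{amp}_{\max}(d-1)/2$. Applying (5) with Gaussian scores shows that every unbiased Borda mechanism satisfies

$$\mathrm{risk}_{\rm EM}\cdot\mathrm{amp}_{\max}\ge\frac{d^2(d-1)}{2\pi g^2n}.$$

For fixed $\epsilon$, magnitude risk as small as in [1] therefore forces some view to be worth $\Omega(d)$ votes.

## 7 Conclusion

For unbiased averaging, reporting a perturbed ranking minimizes amplification under every positional rule. For fixed $\epsilon$ and many candidates, the soundest rule approves or vetoes about $\sqrt{\lambda d}$ of them.

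We have not computed $\epsilon_1$, and the exact Borda error constant below it remains open. We also make no efficiency claim for the general ballot mechanism, whose distribution $\mu$ comes from a linear program with $d!$ variables.

## Appendices

Auxiliary notation is local to each appendix.

### A.1 Proof of Lemma 5

Suppose there is a sequence of counterexamples $S=\langle z,U\rangle$ with $t\to\infty$. Let $M(s)=\mathbb Ee^{sS}$ and $s=t+i\xi$. Then

$$\mathbb E(S-t)_+=\frac1{2\pi}\int M(s)e^{-st}s^{-2}\,d\xi.\tag{7}$$

The same formula holds for $G$, and $\mathbb E(G-t)_+\sim\varphi(t)/t^2$.

Put $\kappa(x)=\frac{x^2}2-\log\frac{\sinh\sqrt3x}{\sqrt3x}$. For real $x$, it is comparable to $x^4/(1+x^2)$. For small complex $x$, it equals $x^4/20+O(|x|^6)$. With $D=\sum_i\kappa(z_it)$, we have $M(t)=e^{t^2/2-D}$. If $D>2\log t$, then (7) is at most $e^{-t^2/2}/(2t^3)$, which is too small. So eventually $D\le2\log t$.

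Now use $|\sinh(x+iy)|^2=\sinh^2x+\sin^2y$, together with $\sin^2y\le y^2/(1+y^2/3)$ and $\sinh^2x\ge x^2(1+x^2/3)$. These give

$$\left|\frac{M(s)}{M(t)}\right|\le\prod_i(1+b_i\xi^2)^{-1/2},\qquad b_i=\frac{z_i^2}{1+z_i^2t^2}.$$

Here $b_i\le t^{-2}$ and $\sum_ib_i=1-O(D/t^2)\to1$. So the product tends to $e^{-\xi^2/2}$, and by concavity of the logarithm it is eventually at most $(1+\xi^2/40)^{-10}$. Hence (7) is at most $(1+o(1))e^{-D}\varphi(t)/t^2$. This forces $D\to0$.

Consequently $\delta=\sum_iz_i^4$ satisfies $\delta t^4\to0$. Uniformly for $|\xi|\le\delta^{-1/8}$,

$$M(s)=e^{s^2/2}\big(1-(1+o(1))\delta s^4/20\big).$$

The remaining values of $\xi$ contribute $o(\delta)e^{-t^2/2}$ to (7), for both $S$ and $G$. Since $e^{s^2/2-st}=e^{-(t^2+\xi^2)/2}$, subtraction gives

$$\mathbb E(S-t)_+-\mathbb E(G-t)_+=-(1+o(1))\,\delta t^2\varphi(t)/20<0,$$

a contradiction. ∎

### A.2 Proof of Lemma 8

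Reorder so that $|w_1|\ge|w_2|\ge\cdots$. Comparison with the harmonic series gives an integer $1\le L\le d^{1/3}$ with $Lw_L^2\le3/\log d$. Write $w=x+y$, where $x$ holds the first $L$ coordinates.

Put $M^2=L\sqrt{\log d}$, so that $L/M^2\to0$ and $M\|y\|_\infty\to0$. Call $j$ *flat* if $\sqrt d\,|y_j|\le M$. Along a subsequence, define

$$p=\lim\|x\|^2,\qquad f=\lim\sum_{j\text{ flat}}y_j^2,\qquad m=1-p-f.$$

**Part 1: independent coordinates.** Let $W$ consist of $d$ independent uniform draws from the coordinates of $y$. We compare the sorted vectors using $(a-b)^2\le4\left|\int_a^b|s|\,ds\right|$.

The number of sorted pairs separated by a level $s$ is the absolute deviation of a binomial variable from its mean. That variable has variance at most $\#\{j:|y_j|\ge|s|\}\le s^{-2}$. Integrating over $|s|\le\|y\|_\infty$ shows that a nearest rearrangement $y^*$ of $y$ satisfies

$$\mathbb E\|W-y^*\|^2\le8\|y\|_\infty\to0.$$

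Let $J_1,\dots,J_L$ be independent uniform indices, and put $\Xi=W+\sum_{j\le L}x_je_{J_j}$. With probability $1-O(L^2/d)$, the indices are distinct and exceed $L$.

Since $y^*$ has at least $L$ zeros, we can then move its nonzero entries at these indices to zero positions elsewhere. The expected squared cost is at most $2L/d$. Inserting each $x_j$ at $J_j$ gives a rearrangement of $w$. Thus a nearest rearrangement $v$ of $w$ has $\|\Xi-v\|\to0$ in probability.

Apply an independent uniform $\sigma$ to both vectors. Then $\sigma v$ is a uniform scored vote, and $\sigma\Xi$ has the law of $\Xi$. By (1), applied conditionally on $\Xi$, we have $\sqrt d\langle w,\sigma(\Xi-v)\rangle\to0$ in probability. Hence $\sqrt d\langle w,\sigma w\rangle$ has the same limits as

$$\sum_{i>L}y_i\xi_i+\sum_{j\le L}x_j\xi_j+\sum_{j\le L}x_j\xi_j',$$

where all $\xi_i,\xi_j'$ are independent uniform draws from the coordinates of $\sqrt d\,y$.

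**Part 2: the limits.** We have $|\sum_jy_j|=|\sum_jx_j|\le\sqrt L$. So each of the three independent sums has mean $O(L/\sqrt d)$ and variance at most $1$. Along a subsequence, they have centered limits $Z,Y,Y'$.

With probability at least $1-L/M^2$, all $\xi_j$ with $j\le L$ satisfy $|\xi_j|\le M$. Replacing them by $\xi_j\mathbf 1\{|\xi_j|\le M\}$ leaves the limit unchanged, and gives a sum of variance at most $pf+o(1)$. Thus $\operatorname{Var}Y\le pf$.

For $Z$, we use the following classical theorem [18]. Consider rows of independent centered variables $X_i$, with bounded total variance and largest variance tending to zero. If the measures $\sum_i\mathbb E[X_i^2;X_i\in\cdot\,]$ converge vaguely to $K$, then the row sums converge to the ID law with Kolmogorov measure $K$.

Since $\mathbb E\xi_1\to0$, centering our summands does not change the vague limit. So $K$ is a subsequential vague limit of

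$$\sum_{i,j}y_i^2y_j^2\,\delta_{\sqrt d\,y_iy_j}.$$

The total mass tends to $(f+m)^2$. Pairs with a flat index give atoms within $M\|y\|_\infty\to0$ of the origin, and their mass tends to $f^2+2fm$. If $p=0$, replacing $y$ by $w$ changes the measure by mass $o(1)$. ∎

### A.3 Proof of Lemma 9

Let $c$ be the supremum of $\mathbb E|S|$ over centered ID laws of variance $\frac12$. The variable $\Pi_{1/2}-\frac12$ gives $c\ge e^{-1/2}$.

The supremum is attained. Indeed, vague convergence of Kolmogorov measures of bounded mass gives convergence in law and of $\mathbb E|S|$. A maximizing sequence loses no mass, since otherwise rescaling its limit would exceed $c$.

Let $T$ be any maximizer, with measure $K$. Let $\eta$ have law $2K$, independently of $T$. After reflecting, assume $a=\mathbb E\eta\ge0$. We show that $\eta=1$ almost surely.

**Part 1: optimality conditions.** Every centered ID $S$ satisfies $2\mathbb ES_+\le c\sqrt{2\operatorname{Var}S}\le c(\frac12+\operatorname{Var}S)$. So $T$ maximizes $\mathbb ES_+-\frac c2\operatorname{Var}S$. Define the nonnegative convex function

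$$h(y)=\mathbb E(T+y)_+-\mathbb ET_+-y\,\mathbb P(T>0).$$

Adding an independent $y(\Pi_\delta-\delta)$ to $T$ raises $\mathbb ET_+$ by at least $\delta e^{-\delta}h(y-y\delta)$. Letting $\delta\to0$ gives $h(y)\le cy^2/2$. In particular $\mathbb P(T=0)=0$.

The compensated jumps larger than $\delta$ in size have a finite rate, which can be varied in both directions if it is positive. The derivative of the objective is the mean of $h(y)-cy^2/2$ over their law, and it must vanish. So $h(y)=cy^2/2$ for $K$-almost every $y\ne0$.

At such a point of contact, $h'(y)=cy$. Therefore $T$ lies strictly between $0$ and $-y$ with probability $c|y|$. On that event, $(T+y)/y$ has conditional mean $\frac12$. Let $V$ have this conditional law given $\eta=y$, and put $V=\frac12$ when $\eta=0$. If $K(\{0\})>0$, varying the Gaussian variance shows that $T$ has density $c$ at $0$.

Write $\mathbb P(T<0)=cr$ and $\mathbb P(T>0)=cr'$, so that $r+r'=1/c\le\sqrt e$. From $cr^2-c/2\le h(r)\le cr^2/2$ we get $r\le1$, and likewise $r'\le1$. The probabilities $c|y|$ above then force $\eta\in[-r',r]\subseteq[-1,1]$.

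The Poisson and Gaussian integration by parts formulas give

$$\mathbb E[TF(T)]=\int\frac{\mathbb E[F(T+y)-F(T)]}{y}\,K(dy),$$

with the integrand at $0$ read as a derivative. Take $F$ to be a polynomial or exponential $\chi$ restricted to a half-line. We obtain

$$2\,\mathbb E[T\chi(T);\pm T>0]=\mathbb E\Big[\frac{\chi(T+\eta)-\chi(T)}\eta;\pm T>0\Big]\pm c\,\mathbb E\chi(\eta V).\tag{8}$$

To justify this for small jumps, truncate them and pass to the $L^2$ limit; the resulting integrand is bounded in $y$.

**Part 2: a bound on $r'$.** We claim that

$$r'\ge\sqrt e-1+0.119\min(1-a,\tfrac14).\tag{9}$$

Put $X(u)=\mathbb E\int_0^ue^{-s\eta}ds$, $\psi(s)=\frac12\int_0^sX$ and $M(s)=\mathbb E[e^{-sT};T>0]$. By (8) and Jensen's inequality,

$$(Me^{-\psi})'=-\tfrac c2e^{-\psi}\,\mathbb Ee^{-s\eta V}\le-\tfrac c2e^{-\psi}X'(s/2).$$

Integration gives $r'\ge\int_0^\infty X'(u)e^{-\psi(2u)}du$.

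Let $\tau=(1+4\max(a,\frac34))/5$. We show that, whenever $\tau X(u)<1$,

$$X(2u)\le X'(u)X(u)\Big(1+\frac1{1-\tau X(u)}\Big).\tag{10}$$

Fix $u$, and let $p_y=e^{-uy}$ and $x_y=\int_0^ue^{-sy}ds$. Both are convex and decreasing in $y$. We have $X'=\mathbb Ep_\eta=1-\mathbb E[\eta x_\eta]$ and $X(2u)=X+XX'+\operatorname{Cov}(x_\eta,p_\eta)$. So (10) is equivalent to

$$\operatorname{Cov}(x_\eta,p_\eta)\le\frac X{1-\tau X}\big(\tau X-\mathbb E[\eta x_\eta]\big).$$

Since $\tau\ge a$, the last factor is at least $\Delta=\mathbb E[(a-\eta)(x_\eta-x_a)]\ge0$. Jensen's inequality and convexity on $[-1,1]$ give

$$\operatorname{Cov}(x_\eta,p_\eta)\le\mathbb E[(x_\eta-x_a)(p_\eta-p_a)]\le\frac{e^u-p_a}{1+a}\Delta.$$

Put $\xi=x_a\le X$. Then $p_a=1-a\xi$ and $e^u=(1-a\xi)^{-1/a}$, read as $e^\xi$ when $a=0$. Expanding,

$$\frac{e^u-p_a}{1+a}=\xi+\frac12\sum_{j\ge2}\xi^j\prod_{i=2}^{j-1}\frac{1+ia}{1+i}\le\frac\xi{1-\tau\xi}.$$

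The inequality holds because all factors are at most $1$, those with $i\ge4$ are at most $\tau$, and $\frac12\le\tau^3$. This proves (10).

Integrating (10) gives $\psi(2u)\le(\zeta-1-\log\zeta)/(2\tau^2)$, where $\zeta=(1-\tau X(u))^2$. Jensen's inequality gives $X(\infty)\ge1/a\ge1/\tau$. Substituting $\zeta$ and expanding the exponential, with $\Lambda=1/(2\tau^2)$, we get

$$r'\ge\frac1{2\tau}\int_0^1\zeta^{\Lambda-1/2}e^{\Lambda(1-\zeta)}d\zeta=\sum_{j\ge1}t_j,\qquad t_j=\tau\prod_{i=1}^j\frac1{1+(2i-1)\tau^2}.$$

At $\tau=1$ the sum is $\sqrt e-1$. The function

$$t_1+t_2=\frac12\Big(\frac\tau{1+\tau^2}+\frac{3\tau}{1+3\tau^2}\Big)$$

is concave on $[0,1]$. It equals $\frac58$ at $\tau=1$, and $\frac{10}{41}+\frac{30}{73}>\frac58+\frac{0.119}4$ at $\tau=\frac45$. Hence $t_1+t_2\ge\frac58+0.119\min(1-a,\frac14)$. Since $t_1\le\frac12$, the term $t_2$ is at least its value at $\tau=1$, and then so is every later term. This proves (9).

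**Part 3: $a\le\frac34$ is impossible.** In this case (9) gives $r-r'\le\sqrt e-2r'<0.292$. Put $b=\mathbb E\eta^2\ge a^2$. Using (8) with $\chi(x)=x^2$, and $\mathbb E[V^2\mid\eta]\ge\frac14$, we find

$$\operatorname{Cov}(|T|,T^2)\ge\tfrac c2\big(1+b/2-a(r-r')\big).$$

Also $\operatorname{Var}(T^2)=(1+b)/2$ and $\operatorname{Var}|T|=\frac12-c^2\le c^2(e-2)/2$. Cauchy–Schwarz and $\sqrt{e-2}<0.848$ give

$$1+b/2-0.848\sqrt{1+b}-0.292a\le0.$$

The left side increases in $b$, so we may replace $b$ by $a^2$. The resulting function of $a$ is convex. At $a=\frac34$ it has value $0.00225$ and derivative $-0.0508$. It is therefore positive on $[0,\frac34]$, a contradiction.

**Part 4: $a>\frac34$ forces $a=1$.** We show that $1-r\le0.113(1-a)$, and may assume $r<1$.

On $\{T<0\}$, the measure $\mathbb P/c$ has mass $r$. By (8), the first two moments of $|T|$ under it are $\frac12$ and $\frac r2-\frac a4$. Choose a point of contact $y\ge a$. The event $\{-y<T<0\}$ has mass $y$, and on it $|T|$ has mean $y/2$. Here $y<r$, since $y=r$ would give $r=1$.

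The total variance is at least the variance between this event and its complement, so

$$\frac r2-\frac a4-\frac1{4r}\ge\frac{y(1-ry)^2}{4r(r-y)}\ge y(1-r^2)\ge\frac34(1-r^2).$$

The middle step is the AM–GM inequality for $1-ry=(1-r^2)+r(r-y)$.

With $x=1-r$, we have $2r-1/r\le1-3x$, and hence $1-a\ge9x-3x^2$. This gives first $x\le\frac1{24}$, and then $x\le0.113(1-a)$. Adding (9),

$$\sqrt e\ge r+r'\ge\sqrt e+0.006(1-a).$$

So $a=1$ and $\eta=1$ almost surely. Thus $T$ has the law of $\Pi_{1/2}-\frac12$, and $c=e^{-1/2}$. ∎
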